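# On Backbone Topologies That Always Admit Worst-Case Latency Optimal Binary Storage Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a geo-distributed data store with $k$ files and room for one file at each node. A storage code has optimal worst-case latency if every node can decode all files from its $k$ nearest nodes, itself included. MDS codes achieve this over a large field. We ask which network topologies allow it using only XORs of whole files. Round-trip times are shortest-path delays in a backbone graph, and nodes may be attached anywhere along its links, with arbitrary access delays. We prove that a backbone admits such a binary code for every choice of delays, nodes and $k$ if and only if it has no $K_4$ minor, and we construct the code in polynomial time. On any other backbone, with $\beta$ independent cycles, binary codes with sub-packetization at most $3\beta-3$ suffice for any number of nodes and files. Bounded treewidth gives no such guarantee: on some networks of treewidth three, every optimal code, linear or not, needs an alphabet of size greater than $\sqrt{2k}-3/2$. All results concern worst-case latency rather than average latency.

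## I. Introduction

A geo-distributed data store spreads its files over distant nodes so that every client finds them nearby. When a node cannot hold all the files, it fetches data from other nodes and waits for the corresponding round-trip times (RTTs). Coding across files can shorten this wait [2].

Acharya, Kumar and Cadambe [1] studied $n$ nodes storing $k$ files, with one file's worth of storage per node. A node cannot obtain every file before it has heard from its $k-1$ nearest neighbors. We call a code *worst-case optimal* if no node has to wait longer than this. They associated with the network an *extended graph* $\mathcal H$, in which each node and its $k-1$ nearest neighbors form a clique. If $\chi(\mathcal H)=k$, an uncoded scheme is optimal. If $\chi(\mathcal H)=k+1$, they give a worst-case optimal binary code, in which each node stores an XOR of files. For the remaining networks they point to MDS codes, whose field size grows with the system.

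The value of $\chi(\mathcal H)$ changes with the RTTs and with $k$. The two examples below suggest looking instead at the physical links that produce the RTTs.

**Example 1.** Place five nodes on a ring with unit delays, and let $k=3$. Here $\mathcal H=K_5$, so neither coloring construction applies. Store
$$W_1,\quad W_2,\quad W_3,\quad W_1\oplus W_3,\quad W_2\oplus W_3$$
in order around the ring. Any three consecutive nodes determine all three files, so this binary code is worst-case optimal.

**Example 2.** Take the complete graph $K_4$ with delay 2 on every link. Put one node at the midpoint of each of the six links. Attach one node to each of the four corners through an access link of delay 4. Let $k=8$.

A midpoint node is within RTT 4 of all midpoint nodes. Its RTT is 5 to two of the corner nodes and 7 to the other two. In a worst-case optimal code, the midpoint nodes together with any two corner nodes must therefore determine all the files. Proposition 2 shows that this is impossible with one-bit symbols.

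This raises the question studied here: **on which topologies do XORs always suffice?** We show that Example 2 is the only obstruction.

- A backbone admits worst-case optimal binary codes without sub-packetization, for all delays, all placements of nodes and all $k$, exactly when it has no $K_4$ minor (Theorem 1). These are the graphs of treewidth at most two. They include rings, trees of rings, rings with non-crossing chords, and all series-parallel graphs.
- Every fixed backbone has one finite field that works for all delays, placements and $k$ (Theorem 2).
- No fixed alphabet works for all backbones of treewidth three (Theorem 3).

The closest earlier work on topology is by Pathegama and Cadambe [5], who place a node at every vertex of the network. They obtain uncoded schemes on weighted trees, on rings when $k$ divides $n$, and on unit-weight graphs of large minimum degree. Their schemes also minimize average latency, which we do not claim for ours. The papers [3], [4] study average latency among worst-case optimal schemes, the second with non-uniform demands. Naor and Roth [6] earlier studied the recovery of a file from graph neighborhoods.

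Two special cases of our construction problem are known in other language. Binary matrices in which any $k$ cyclically consecutive columns are independent [7] settle the case of nodes lying directly on one ring. Binary universally decodable matrices [8] give three lists of vectors in which any three prefixes of total length $k$ form a basis. Our extension step also controls three lists. However, the lists order the *same* nodes, and all spans already fixed elsewhere in the network must be preserved.

The idea of relating field size to excluded minors is due to Yin et al. [9], in multicast network coding. They show that routing suffices without a $K_4$ minor, and that for two flows any excluded clique minor bounds the field size. The storage problem behaves differently. Coding is needed already on a ring, and the alphabet size is unbounded at treewidth three, where there is no $K_5$ minor. Finally, Theorem 2 uses a result of Jafari [10] on nowhere-zero vectors, which extends one of Alon and Tarsi [11].

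Section II sets up the model and Section III states the results. Section IV constructs the codes, and Section V treats a sample backbone. Section VI lists open questions. Proofs not given in the text are in the Appendix.

## II. System Model and Problem Formulation

### A. Codes and Worst-case Latency

We follow the storage model of [1]. The nodes are $\mathcal N=\{1,\dots,n\}$, with symmetric RTTs $\tau(i,j)$ and $\tau(i,i)=0$. There are $k\le n$ files $W_1,\dots,W_k$, each a symbol from an alphabet of size $Q\ge2$. Node $i$ stores a symbol $X_i$ from the same alphabet, computed from the files. Longer files are encoded symbol by symbol.

A linear code over $\mathbb F_q$ with sub-packetization $\alpha$ has alphabet $\mathbb F_q^\alpha$, so $Q=q^\alpha$. It is *scalar* if $\alpha=1$. A scalar linear code over a field $\mathbb F$ is given by an *assignment* $g:\mathcal N\to\mathbb F^k$, with $X_i=\sum_j g(i)_jW_j$. Over $\mathbb F_2$, this means that each node stores an XOR of whole files.

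Let $0=\lambda^{(i)}_0\le\dots\le\lambda^{(i)}_{n-1}$ be the RTTs from node $i$ in increasing order. The worst-case latency $L^{(i)}_{\max}$ is the least $L$ such that the nodes within RTT $L$ of $i$ determine every file. Fewer than $k$ symbols cannot determine $k$ files, so $L^{(i)}_{\max}\ge\lambda^{(i)}_{k-1}$, as in [1, Prop. 1].

**Definition 1.** A code is *worst-case optimal* if $L^{(i)}_{\max}=\lambda^{(i)}_{k-1}$ for every node $i$.

### B. Backbones

A *backbone* $\mathcal B$ is a finite connected simple graph with at least one link. Its *cycle rank* is $\beta=|E(\mathcal B)|-|V(\mathcal B)|+1$.

**Definition 2.** A *network on $\mathcal B$* is obtained as follows.

1. Insert any finite number of new vertices along the links. The vertices of the resulting subdivision $\mathcal B'$ are called *sites*.
2. Give each link of $\mathcal B'$ a positive delay, and let $d$ be the shortest-path distance between sites.
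3. Attach each node $x$ to a site $p(x)$, with an *access delay* $h(x)\ge0$.

The RTT between distinct nodes is
$$\tau(x,y)=h(x)+d(p(x),p(y))+h(y).$$

A site may carry several nodes, or none. One node per vertex with zero access delays gives the model of [5].

## III. Main Result

We first describe how a backbone can be built from a small graph.

**Definition 3.** A graph is *grown from* $\mathcal T_0$ if it is obtained from $\mathcal T_0$ by repeatedly adding a new vertex adjacent to exactly the two ends of an existing link. Let $m(\mathcal B)\ge1$ be the least number of links in a connected graph $\mathcal T_0$ such that $\mathcal B$ is a spanning subgraph of a graph grown from $\mathcal T_0$.

The next proposition collects standard facts about this operation.

**Proposition 1.** Subdividing links does not increase $m(\mathcal B)$. If $\mathcal B$ has no $K_4$ minor, then $m(\mathcal B)=1$. In general, $m(\mathcal B)\le\max\{1,3\beta-3\}$.

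*Proof.* See Appendix A. ∎

Our lower bounds rest on the sphere-packing bound, in the following form.

**Proposition 2.** Let $n=k+2$, and let $Y$ be a set of $t\ge2$ nodes. Suppose that for every two nodes of $Y$ there is a node $i$ whose RTT to both exceeds $\lambda^{(i)}_{k-1}$. Then every worst-case optimal code, linear or not, has $Q\ge t-1$.

*Proof.* There are $k+2-t$ nodes outside $Y$. Among the $Q^k$ tuples of files, at least $Q^{t-2}$ therefore give the same contents outside $Y$. The files are determined after any two nodes of $Y$ are erased, so any two of these tuples give different contents at three or more nodes of $Y$. The Hamming balls of radius one around their contents on $Y$ are thus disjoint. Hence $Q^{t-2}(1+t(Q-1))\le Q^t$, which gives $t\le Q+1$. ∎

**Theorem 1 (Binary codes).** For a backbone $\mathcal B$, the following are equivalent.

- (a) $\mathcal B$ has no $K_4$ minor.
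- (b) For every network on $\mathcal B$, every $k\le n$ and every finite field, there is a worst-case optimal scalar linear code over that field.
- (c) For every network on $\mathcal B$ and every $k\le n$, there is a worst-case optimal code with $Q=2$, linear or not.

When (a) holds, a worst-case optimal scalar code over $\mathbb F_2$ can be found in time polynomial in the size of the network.

*Proof.* Section IV proves that (a) implies (b), together with the running time. Clearly (b) implies (c).

Suppose that (a) fails. Since $K_4$ has maximum degree three, $\mathcal B$ contains a subdivision of $K_4$ [12, Sec. 1.7]. Insert a site on each of its six paths, and choose the delays so that this site is at distance 1 from both ends of the path. Give all links outside the subdivision delay 10. Attach ten nodes as in Example 2, and take $k=8$.

The RTTs from the midpoint nodes are those of Example 2. Proposition 2, applied to the four corner nodes, gives $Q\ge3$. Thus (c) fails. ∎

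The necessity of (a) concerns *all* networks on $\mathcal B$. A particular network on a backbone with a $K_4$ minor may still have a binary code. Moreover, on any fixed backbone a bounded amount of sub-packetization is enough.

**Theorem 2 (One field per backbone).** Let $\mathcal B$ be any backbone, and put $m=m(\mathcal B)\le\max\{1,3\beta-3\}$. For every network on $\mathcal B$ and every $k\le n$, there is a worst-case optimal scalar linear code over $\mathbb F_{2^m}$. In particular, there is a worst-case optimal binary linear code with sub-packetization $m$.

*Proof.* See Section IV. ∎

One might expect the field size to depend only on the treewidth. This fails at the first value not covered by Theorem 1.

**Theorem 3 (Treewidth three).** Let $t\ge4$ and $k=\binom t2+t-2$. There is a network with $k+2$ nodes and zero access delays, on a backbone of treewidth three, in which every worst-case optimal code, linear or not, has
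$$Q\ \ge\ t-1\ >\ \sqrt{2k}-\tfrac32 .$$

*Proof.* See Appendix B. ∎

## IV. Coded Storage Schemes on a Backbone

Fix a network on $\mathcal B$ and a field $\mathbb F$. We first build a code for a few sites, and then add the other sites one at a time. Adding a site may change vectors that were chosen earlier. The changes will preserve every subspace on which the earlier sites rely.

### A. Prefixes and Good Pairs

At each site $v$, list all nodes in increasing order of
$$f_v(x)=d(v,p(x))+h(x),$$
breaking ties by node index. A *$v$-prefix* is an initial segment of this list, possibly empty. Let $P_v(x)$ be the set of nodes strictly before $x$ in the list.

The following lemma is the only property of shortest paths that the construction uses. A version for cut vertices appears in [5, Lemma IV.2].

**Lemma 1.** If a site $u$ lies on a shortest path from $v$ to $p(x)$, then $P_u(x)\subseteq P_v(x)$.

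*Proof.* For $y\in P_u(x)$,
$$f_v(y)\le d(v,u)+f_u(y)\le d(v,u)+f_u(x)=f_v(x).$$
If equality holds throughout, then $f_u(y)=f_u(x)$, so $y$ has the smaller index. In either case $y\in P_v(x)$. ∎

Given an assignment $g$, write $\langle S\rangle$ for the span of the vectors $g(x)$ with $x\in S$.

**Definition 4.** A set $S$ of nodes is *full* if $\dim\langle S\rangle=\min\{k,|S|\}$. A pair of sites $\{a,b\}$ is *good* if $A\cup B$ is full for every $a$-prefix $A$ and every $b$-prefix $B$.

**Proposition 3.** If every site belongs to a good pair, then there is a worst-case optimal scalar linear code over $\mathbb F$.

*Proof.* Let $N_v$ consist of the first $k$ nodes at site $v$. Taking the other prefix to be empty shows that their vectors form a basis.

Consider a node $i$, and put $v=p(i)$. For $y\ne i$ we have $\tau(i,y)=h(i)+f_v(y)$. The first $k-1$ nodes other than $i$ in the list at $v$ are therefore within RTT $\lambda^{(i)}_{k-1}$ of $i$. If $i\in N_v$, these nodes and $i$ already hold a basis.

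If $i\notin N_v$, Lemma 1 gives $P_v(i)\subseteq P_u(i)$ for every site $u$, so $i$ belongs to no $N_u$. Give $i$ the vector of the last node of $N_v$. Then $i$ and the first $k-1$ nodes of $N_v$ hold a basis. These replacements affect no $N_u$, so they can be made for all such $i$ at once. ∎

### B. The Initial Assignment

Pairs of sites are manageable because of a classical fact, a form of the Bruhat decomposition.

**Lemma 2.** Given two chains of subspaces of $\mathbb F^k$, there is a basis such that every member of either chain is spanned by a subset of that basis.

We call such a basis *adapted* to the two chains. To handle several pairs together we also need the next lemma. It is not needed for Theorem 1.

**Lemma 3 (Jafari [10]).** Given $m$ bases of $\mathbb F_{2^m}^k$, there is a vector whose coordinates in each of these bases are all nonzero.

Appendix C includes short proofs of both lemmas.

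**Proposition 4.** Over any field, there is an assignment in which one prescribed pair of sites is good. Over $\mathbb F_{2^m}$, there is an assignment in which $m$ prescribed pairs are all good.

*Proof.* Choose $g(1),\dots,g(n)$ in turn. We maintain that, after $g(i)$ has been chosen, $(A\cup B)\cap\{1,\dots,i\}$ is full for all prefixes $A,B$ of each prescribed pair.

Let $D=\{1,\dots,i-1\}$. For each pair, take a basis adapted to the chains $\langle A\cap D\rangle$ and $\langle B\cap D\rangle$. Choose $g(i)$ with no zero coordinate in any of these bases. For one pair, the sum of the basis vectors will do. For $m$ pairs, use Lemma 3.

Each subspace $\langle(A\cup B)\cap D\rangle$ is spanned by a subset of the corresponding basis. It contains $g(i)$ only if it is all of $\mathbb F^k$, so the invariant is preserved. ∎

### C. Encoding Algorithm at Each New Site

By Proposition 1, the site graph $\mathcal B'$ is a spanning subgraph of a graph $\mathcal T$ grown from a connected graph $\mathcal T_0$ with at most $m(\mathcal B)$ links. Let $\mathcal T_0,\mathcal T_1,\dots,\mathcal T_N=\mathcal T$ be the successive graphs, with vertex sets $V_0,\dots,V_N$. The extra links of $\mathcal T$ only organize the construction. All distances and lists are still those of $\mathcal B'$.

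Suppose that $\mathcal T_j$ adds the site $c$, adjacent to the ends $a,b$ of a link of $\mathcal T_{j-1}$. Let $R$ be the component of $\mathcal T-V_{j-1}$ containing $c$. Call a node $x$ *inner* if $p(x)\in R$, and *outer* otherwise.

**Lemma 4.**

1. If $x$ is outer, then $P_c(x)$ contains $P_a(x)$ or $P_b(x)$.
2. If $x$ is inner and $v\in V_{j-1}$, then $P_v(x)$ contains $P_a(x)$ or $P_b(x)$.
3. If $x$ is inner, then one of $P_a(x),P_b(x),P_c(x)$ contains another.

*Proof.* See Appendix D. ∎

The algorithm visits the nodes in the order of the list at $c$. It leaves outer nodes unchanged. At an inner node $x$ it does the following, with all spans taken in the current assignment.

- **Step 1.** Put $Z=P_c(x)$, and let $U_v=\langle P_v(x)\rangle$ for $v\in\{a,b,c\}$.
- **Step 2.** Find a basis $e_1,\dots,e_k$ adapted to the chains $\langle A\cup Z\rangle$ and $\langle B\cup Z\rangle$, where $A$ ranges over $a$-prefixes and $B$ over $b$-prefixes.
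- **Step 3.** Write $g(x)=\sum_r\gamma_re_r$. Let $J$ be the set of indices $r$ with $e_r\in(U_a+U_c)\cap(U_b+U_c)$, and put
$$w'=\sum_{r\in J}(1-\gamma_r)e_r .$$
- **Step 4.** Write $w'=w+z$ with $w\in U_a\cap U_b$ and $z\in U_c$. Replace $g(x)$ by $g(x)+w$.

Step 4 needs the identity
$$(U_a+U_c)\cap(U_b+U_c)=(U_a\cap U_b)+U_c. \tag{1}$$
This identity is false for general subspaces. It holds here because two of the three subspaces are nested, by part 3 of Lemma 4.

**Proposition 5.** Over any field, suppose that all links of $\mathcal T_{j-1}$ are good. Then the algorithm is well defined, and when it ends all links of $\mathcal T_j$ are good.

*Proof.* See Appendix E. ∎

**Proofs of Theorem 2 and of (a) ⇒ (b) in Theorem 1.** Use Proposition 4 to make the links of $\mathcal T_0$ good. This is possible over $\mathbb F_{2^{m(\mathcal B)}}$. If $\mathcal B$ has no $K_4$ minor, then $\mathcal T_0$ is a single link and any field will do. Repeated use of Proposition 5 makes every link of $\mathcal T$ good. Proposition 3 then gives the code.

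When there is no $K_4$ minor, the reduction in Appendix A finds the graphs $\mathcal T_j$ in polynomial time. The construction makes $n$ initial choices and at most $n$ updates for each new site. Each uses a polynomial amount of linear algebra over $\mathbb F_2$, which proves the claim about running time. ∎

## V. Application to a Data-Storage System

Consider the eleven-site topology of the Abilene research network, with one node per site and zero access delays. It consists of a ring and three non-crossing chords, so it has no $K_4$ minor. Theorem 1 applies for all delays and all $k$.

For illustration, give the ring

SEA – SNV – LA – HOU – ATL – WAS – NY – CHI – IND – KC – DEN – SEA

the successive delays 11, 6, 22, 11, 9, 3, 11, 3, 7, 9 and 16 ms. Give the chords SNV–DEN, HOU–KC and ATL–IND the delays 15, 11 and 7 ms. These values are illustrative and are not measurements.

Let $k=7$. Each node has a unique set of seven nearest nodes. Table I specifies this set by listing the four nodes outside it.

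**Table I.** A worst-case optimal binary code for $(n,k)=(11,7)$.

| Node $i$ | Four farthest nodes | $X_i$ | $L^{(i)}_{\max}=\lambda^{(i)}_6$ (ms) |
|---|---|---|---|
| SEA | HOU, ATL, NY, WAS | $W_1$ | 35 |
| SNV | CHI, ATL, NY, WAS | $W_2$ | 31 |
| LA | IND, CHI, NY, WAS | $W_3$ | 33 |
| DEN | LA, ATL, NY, WAS | $W_4$ | 20 |
| KC | SEA, SNV, LA, WAS | $W_5$ | 21 |
| HOU | SEA, SNV, LA, NY | $W_6$ | 21 |
| IND | SEA, SNV, LA, HOU | $W_7$ | 16 |
| CHI | SEA, SNV, LA, HOU | $W_3\oplus W_6$ | 19 |
| ATL | SEA, SNV, LA, DEN | $W_1\oplus W_7$ | 14 |
| NY | SEA, SNV, LA, DEN | $W_2$ | 23 |
| WAS | SEA, SNV, LA, DEN | $W_2\oplus W_4\oplus W_6$ | 23 |

**The coloring constructions do not apply.** Any two of the nine nodes other than NY and WAS lie in a common nearest set. Hence $\chi(\mathcal H)\ge9=k+2$, and neither the uncoded scheme nor the binary construction of [1] is available.

**A binary code exists.** Theorem 1 guarantees one, and the third column of Table I gives a sparse example. After deleting the four nodes listed in any row, the remaining seven contents are linearly independent.

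## VI. Conclusion and Future Work

XORs of whole files achieve optimal worst-case latency in every network on a backbone exactly when the backbone has no $K_4$ minor. Every other backbone needs only a bounded sub-packetization, but no single bound covers all backbones of treewidth three.

Three questions are not settled here.

- Does one fixed field suffice for all planar backbones? Example 2 rules out $\mathbb F_2$.
- How does the binary sub-packetization needed in the worst case grow with the cycle rank? Theorem 2 gives $O(\beta)$. The backbones of Theorem 3 have $\beta=t^2+t-2$ and need at least $\frac12\log_2\beta-O(1)$.
- How small an average latency can a worst-case optimal binary code achieve on a backbone without a $K_4$ minor?

## Appendix

### A. Proof of Proposition 1

Suppose that $\mathcal B$ is a spanning subgraph of a graph $\mathcal T$ grown from $\mathcal T_0$. If a link $uv$ of $\mathcal B$ is subdivided, add the new vertex to $\mathcal T$ adjacent to $u$ and $v$. This proves the first claim.

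For the other claims, apply the following reduction to $\mathcal B$. While the graph has at least three vertices and some vertex has degree at most two, delete that vertex. If it had two neighbors, make them adjacent. Each step produces a connected simple minor and does not increase the cycle rank.

Each step can be undone by growing. Attach the deleted vertex to the link between its two neighbors, or to any link at its only neighbor. Thus $\mathcal B$ is a spanning subgraph of a graph grown from the final graph $\mathcal T_0$.

The graph $\mathcal T_0$ either is a single link or has minimum degree at least three. Every simple graph of minimum degree at least three contains a subdivision of $K_4$ [13], so the second case requires a $K_4$ minor in $\mathcal B$. In that case, if $\mathcal T_0$ has $m$ links, it has at most $2m/3$ vertices. Hence $\beta\ge m/3+1$, that is, $m\le3\beta-3$. ∎

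### B. Proof of Theorem 3

Take a path with sites at positions $1,\frac32,2,\dots,t$ and delay $\frac12$ on each link. Add two hub sites $s_1,s_2$. Add a site $y_z$ for each $z\in\{1,\dots,t\}$ and a site $u_{ij}$ for each $1\le i<j\le t$. Each $y$-site and $u$-site has three links, with the following delays.

| Site | To $s_1$ | To $s_2$ | To the path |
|---|---|---|---|
| $y_z$ | $8t+z$ | $8t-z$ | $8t$, at position $z$ |
| $u_{ij}$ | $4t-i$ | $4t+j$ | $4t-\frac{j-i}2$, at position $\frac{i+j}2$ |

Put one node, with zero access delay, at each $y$-site and each $u$-site. Then $n=\binom t2+t=k+2$. Deleting the two hubs leaves a tree, so the treewidth is at most three.

There are three simple paths from $u_{ij}$ to $y_z$ that avoid all other $u$-sites and $y$-sites. Their lengths are
$$12t+(z-i),\qquad 12t+(j-z),\qquad 12t+\Big|z-\frac{i+j}2\Big|-\frac{j-i}2 .$$
The first is below $12t$ when $z<i$, the second when $z>j$, and the third when $i<z<j$. For $z\in\{i,j\}$, the smallest of the three equals $12t$.

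Links at $u$-sites have delay at least $3t$, and links at $y$-sites have delay at least $7t$. Any other path from $u_{ij}$ to $y_z$ therefore has length at least $3t+7t+2\cdot3t=16t$. Also, any two $u$-sites are at distance less than $8t$, through $s_1$.

It follows that $y_i$ and $y_j$ have RTT exactly $12t$ from $u_{ij}$, and the other $k$ nodes are strictly closer. Proposition 2 with $Y=\{y_1,\dots,y_t\}$ gives $Q\ge t-1$. Since $2k=t^2+t-4<(t+\frac12)^2$, we have $t-1>\sqrt{2k}-\frac32$.

Finally, $t\ge4$ excludes $Q=2$. By Theorem 1 the backbone has a $K_4$ minor, so its treewidth is exactly three. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* Extend both chains to complete flags. Choose coordinates in which the first flag is the standard one. Choose a basis $b_1,\dots,b_k$ whose initial segments span the second flag.

Call the position of the last nonzero coordinate of a vector its *pivot*. For $i=2,\dots,k$, while $b_i$ has the same pivot as an earlier basis vector, subtract a multiple of that vector to lower the pivot of $b_i$. This preserves the second flag and never makes $b_i$ zero.

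At the end, the pivots are $1,\dots,k$ in some order. The $r$ vectors with pivot at most $r$ span the $r$-dimensional member of the first flag. ∎

*Lemma 3.* We use Rado's theorem [14]. It states that subspaces $L_1,\dots,L_s$ contain linearly independent representatives $\psi_i\in L_i$, provided that any $r$ of them span a space of dimension at least $r$, for every $r$.

Let $\mathbb F=\mathbb F_{2^m}$, and let $\phi_1,\dots,\phi_{mk}$ be the coordinate functionals of the $m$ bases. Fix a nonzero $\mathbb F_2$-linear map $\sigma:\mathbb F\to\mathbb F_2$. A nonzero $\mathbb F$-linear functional is onto $\mathbb F$, so the $\mathbb F_2$-linear map $\phi\mapsto\sigma\circ\phi$ is injective. Put
$$L_i=\{\sigma\circ(\gamma\phi_i):\gamma\in\mathbb F\}.$$

Among any $r$ of the $\phi_i$, at least $\lceil r/m\rceil$ come from one basis and are independent over $\mathbb F$. The corresponding $L_i$ therefore span a space of dimension at least $m\lceil r/m\rceil\ge r$ over $\mathbb F_2$.

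Choose independent representatives $\psi_i\in L_i$. The binary linear system $\psi_i(y)=1$, for $1\le i\le mk$, has a solution $y\in\mathbb F^k$. This solution has $\phi_i(y)\ne0$ for all $i$. ∎

### D. Proof of Lemma 4

We first show that, for every $i$, each component of $\mathcal T-V_i$ has exactly two neighbors in $V_i$. Add the vertices outside $V_i$ in the order of growth.

- If both neighbors of the new vertex lie in $V_i$, it starts a component with two neighbors.
- Otherwise it has a neighbor $u\notin V_i$. Its other neighbor is adjacent to $u$, so it either belongs to the component of $u$ or is already a neighbor of that component. The new vertex joins this component, merges no components, and adds no neighbor.

This proves the claim. In particular, the neighbors of $R$ are exactly $a$ and $b$. Recall also that every path in $\mathcal B'$ is a path in $\mathcal T$.

1. If $x$ is outer, a shortest path from $c$ to $p(x)$ leaves $R$, so it meets $a$ or $b$. Apply Lemma 1.
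2. If $x$ is inner, a shortest path from $v\in V_{j-1}$ to $p(x)$ enters $R$, so it meets $a$ or $b$. Apply Lemma 1.
3. If $p(x)=c$, Lemma 1 gives $P_c(x)\subseteq P_a(x)$. Otherwise $p(x)$ lies in a component $R'\subseteq R$ of $\mathcal T-V_j$. The two neighbors of $R'$ belong to $\{a,b,c\}$. A shortest path from the third of these sites to $p(x)$ meets one of the other two. Apply Lemma 1. ∎

### E. Proof of Proposition 5

**The algorithm is well defined.** It is enough to prove (1). By part 3 of Lemma 4, and up to exchanging $a$ and $b$, one of the following holds.

- $U_a\subseteq U_b$. Both sides of (1) equal $U_a+U_c$.
- $U_a\subseteq U_c$. Both sides equal $U_c$.
- $U_c\subseteq U_a$. The left side is $U_a\cap(U_b+U_c)$, which equals the right side by the modular law.

**The old links stay good.** Consider an update of an inner node $x$, and let $v\in V_{j-1}$. Since $w\in U_a\cap U_b$, part 2 of Lemma 4 gives $w\in\langle P_v(x)\rangle$. Every $v$-prefix containing $x$ also contains $P_v(x)$, whose vectors are unchanged. The update therefore preserves the span of every $v$-prefix, and hence the span of every union of prefixes at sites of $V_{j-1}$.

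**The new links become good.** Let $C_\ell$ consist of the first $\ell$ nodes at $c$. We prove by induction that, after $\ell$ nodes have been visited, the following holds.

> $(I_\ell)$: The set $A\cup B\cup C_{\ell'}$ is full for every $a$-prefix $A$, every $b$-prefix $B$ and every $\ell'\le\ell$.

Statement $(I_0)$ says that $\{a,b\}$ is good. Statement $(I_n)$, with $B$ or $A$ empty, shows that $\{a,c\}$ and $\{b,c\}$ are good.

Assume $(I_{\ell-1})$. Let $x$ be the $\ell$-th node at $c$, and put $Z=C_{\ell-1}=P_c(x)$.

*Case 1: $x$ is outer.* By part 1 of Lemma 4 and symmetry, we may assume that $P_a(x)\subseteq Z$. The set $A'=A\cup P_a(x)\cup\{x\}$ is an $a$-prefix, and
$$A\cup B\cup C_\ell=A'\cup B\cup Z.$$
This set is full by $(I_{\ell-1})$.

*Case 2: $x$ is inner.* The update preserves the spans of all $a$-prefixes and $b$-prefixes, and it changes no vector in $Z$. Thus $(I_{\ell-1})$ still holds afterwards.

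Let $S=A\cup B\cup Z$. We must show that $S\cup\{x\}$ is full. This follows from $(I_{\ell-1})$ if $x\in S$ or $|S|\ge k$. In the remaining case,
$$A\subseteq P_a(x),\qquad B\subseteq P_b(x),\qquad |A\cup B\cup Z|\le k-1. \tag{2}$$
The vectors of $S$ are then independent. It suffices to show that the new vector $g(x)+w$ lies outside $\langle S\rangle$. Enlarging $S$ only strengthens this claim, so we may take the pair of prefixes $(A,B)$ to be maximal subject to (2).

Suppose first that $A=P_a(x)$. Then $A\cup\{x\}$ is an $a$-prefix, so $S\cup\{x\}$ is full by $(I_{\ell-1})$. It has at most $k$ nodes, so its vectors are independent, as required. The same argument applies if $B=P_b(x)$.

Otherwise, let $A^+\subseteq P_a(x)$ and $B^+\subseteq P_b(x)$ be the prefixes that are one node longer than $A$ and $B$. By maximality, $|S|=k-1$, and both $A^+\cup B\cup Z$ and $A\cup B^+\cup Z$ have $k$ nodes. By $(I_{\ell-1})$, these two sets span $\mathbb F^k$, and $\langle S\rangle$ is a hyperplane.

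The hyperplane $\langle S\rangle=\langle A\cup Z\rangle+\langle B\cup Z\rangle$ is spanned by vectors of the adapted basis. It is therefore spanned by all of them except one, say $e_r$.

The subspace $\langle A^+\cup Z\rangle$ is also spanned by basis vectors, and it is not contained in $\langle S\rangle$. Hence it contains $e_r$, and so $e_r\in U_a+U_c$. The same argument with $B^+$ gives $e_r\in U_b+U_c$. Thus $r\in J$.

By Step 3, the $e_r$-coordinate of $g(x)+w'$ is 1. The vector $z$ lies in $U_c\subseteq\langle S\rangle$, so its $e_r$-coordinate is 0. Consequently $g(x)+w=g(x)+w'-z$ has $e_r$-coordinate 1, and it lies outside $\langle S\rangle$. This proves $(I_\ell)$. ∎
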